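# Offline Learning Without Logged Probabilities: The Optimal Policy Improvement Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline learning in contextual bandits when the log contains contexts, actions and rewards, but no action probabilities. Ma, Wang and Narayanaswamy (2019) showed that reward-weighted cross-entropy still improves on the unknown logging policy $\mu$ by nearly $\max_{\pi\in\Pi}\mathbb E[r\log w_\pi]$, where $w_\pi=\pi/\mu$. We show that $\log w$ can be replaced by $2(\sqrt w-1)$, and by no larger surrogate. Our learner is a mixture of the policies in $\Pi$, and it needs no bound on the weights and no model of the rewards or of $\mu$. With high probability its value is at least $V(\pi)\cos_+^2(\theta_\pi+\phi)$ for every $\pi\in\Pi$. Here $\theta_\pi$ is a reward-weighted Hellinger angle between $\pi$ and $\mu$, and $\phi$ is an explicit sampling error. When the reward rate is small relative to the weights, we prove a lower bound that matches both angles, including their constants. Mixing is necessary: for learners that select one member of $\Pi$, the logarithm is the best possible surrogate.

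## 1 Introduction

Offline policy learning methods fall into two groups, according to whether they use the probabilities of the logged actions. The first group reweights rewards by $w=\pi/\mu$ and competes with every well-covered policy [9, 17]. It is unavailable when the probabilities were not recorded. Fitting them afterwards [19] requires a correct model and access to every variable that the logging system used.

The second group maximizes a reward-weighted likelihood. The justification is the inequality $\log w\le w-1$, in which $\mu$ contributes only an additive constant. Ma, Wang and Narayanaswamy turned this into a statistical learning bound [13, Theorem 4]. It states that, with probability $1-\delta$, the minimizer $\hat\pi_{\rm CE}$ of the reward-weighted cross-entropy (CE) over $N$ policies satisfies

$$
V(\hat\pi_{\rm CE})-V(\mu)\ \ge\ \max_{\pi\in\Pi}\mathbb E[r\log w_\pi]-O\!\left(\frac{\log\max_{\pi}D_{\chi^2}(\mu\|\pi)+\log(N/\delta)}{\sqrt n}\right).\tag{1}
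$$

Later work on likelihood objectives keeps the logarithm [12, 2]. The logarithm causes a loss that more data cannot repair. For example, a policy that drops a single rewarded action scores $-\infty$, however rare that action is.

In this paper we determine how much of this loss is avoidable. We prove a learning bound whose benchmark involves $\sqrt w$ (Theorem 1), even though $\mu$ does not separate from that expression. The bound improves both the benchmark and the remainder in (1) (Corollary 2). We then give a matching lower bound (Theorem 3) and characterize all surrogates that can be attained without probabilities (Theorem 4). Table 1 summarizes the results, and Appendix A discusses earlier work.

**Table 1.** The largest attainable surrogate for the improvement $\mathbb E[r(w-1)]$.

| Probabilities | Output | Surrogate | Attained in | Shown optimal in |
|---|---|---|---|---|
| missing | one member of $\Pi$ | $\log w$ | [13] | Theorem 4(b) |
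| missing | any policy | $2(\sqrt w-1)$ | Corollary 2(a) | Theorem 4(a) |

## 2 Offline learning objectives

An *environment* generates i.i.d. rounds as follows. It draws a context $x$ and a hidden variable $h$, then an action $a\sim\mu(\cdot\mid x,h)$, then a reward $r\in[0,1]$ whose law depends on $(x,h,a)$. The finite set of candidate actions is recorded in $x$, and $\mu$ is positive on it. We write $\mathbb E$ for expectation over one such round.

A *learner* knows a class $\Pi$ of $N$ policies $\pi(a\mid x)$. It observes $(x_t,a_t,r_t)_{t\le n}$ and returns a policy $\hat\pi$, possibly at random. It is a *selector* if always $\hat\pi\in\Pi$. Put

$$
w_\pi=\frac{\pi(a\mid x)}{\mu(a\mid x,h)},\qquad V(\pi)=\mathbb E[rw_\pi],\qquad v=V(\mu)=\mathbb E r .
$$

Thus $V(\pi)$ is the expected reward of deploying $\pi$. We assume $v>0$ and use the convention $0\cdot(-\infty)=0$.

**Three means of the weights.** The value $V(\pi)$ is $v$ times the reward-weighted arithmetic mean of $w_\pi$. The geometric mean and the mean of order $1/2$ give

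$$
G(\pi)=v\exp\Big(\frac{\mathbb E[r\log w_\pi]}{v}\Big),\qquad S(\pi)=\frac{(\mathbb E[r\sqrt{w_\pi}])^2}{v}.
$$

By $1+t\le e^t$ and Jensen's inequality,

$$
v+\mathbb E[r\log w_\pi]\ \le\ G(\pi)\ \le\ S(\pi)\ \le\ V(\pi).\tag{2}
$$

The last two inequalities are strict unless $w_\pi$ is constant on rewarded rounds. The bound (1) competes with the leftmost quantity. We will compete with $S$.

**The angle of a policy** is the number $\theta_\pi\in[0,90^\circ]$ with $\cos^2\theta_\pi=S(\pi)/V(\pi)$. It is the angle between $\sqrt{w_\pi}$ and $1$ in the inner product $\langle f,g\rangle=\mathbb E[rfg]$. If $V(\pi)=0$ we set $\theta_\pi=90^\circ$.

## 3 Proposed method

A population calculation suggests why $S$ is within reach. Suppose $p$ maximizes $\mathbb E[r\log p]$ over the convex hull of $\Pi$. The optimality condition, familiar from log-optimal investment [3], is $\mathbb E[r\pi/p]\le v$ for all $\pi\in\Pi$. Cauchy–Schwarz then gives

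$$
(\mathbb E[r\sqrt{w_\pi}])^2\le\mathbb E[r\,p/\mu]\;\mathbb E[r\,\pi/p]\le V(p)\,v .
$$

The ratios $\pi/p$ are observable but unbounded, so this argument does not carry over directly to samples. We control them with a multiplicative update.

For $\pi\in\Pi$ and $\eta\in(0,1)$, start from $W_0(\pi,\eta)=1$. For $t=1,\dots,n$, set

$$
p_t=\frac{\sum_{\pi}\pi\int_0^1\eta\,W_{t-1}(\pi,\eta)\,d\eta}{\sum_{\pi}\int_0^1\eta\,W_{t-1}(\pi,\eta)\,d\eta},\qquad
W_t(\pi,\eta)=W_{t-1}(\pi,\eta)\left[1+\eta r_t\Big(\frac{\pi(a_t\mid x_t)}{p_t(a_t\mid x_t)}-1\Big)\right],\tag{3}
$$

with $0/0=1$. Return $\hat\pi=\frac1n\sum_t p_t$. All the $W_t$ are positive, so $p_t$ vanishes only where every policy in $\Pi$ does.

Update (3) is Soft-Bayes [14] with a step size scaled by the reward. The learning rate is integrated out as in [10].

### 3.1 The square-root learning bound

Define $\varepsilon$ and the sampling angle $\phi\in[0,90^\circ]$ by

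$$
\varepsilon=1-\Big(\frac{\delta}{(n+1)N}\Big)^{1/n}\le\frac{\log((n+1)N/\delta)}{n},\qquad \sin^2\phi=\min\{1,\varepsilon/v\}.
$$

Write $\cos_+=\max\{\cos,0\}$.

**Theorem 1 (Statistical learning bound).** *For every class of $N$ policies, every environment and every $\delta\in(0,1)$, the output of (3) satisfies, with probability at least $1-\delta$,*

$$
V(\hat\pi)\ \ge\ \max_{\pi\in\Pi}\ V(\pi)\cos_+^2(\theta_\pi+\phi).
$$

The right side tends to $\max_\pi S(\pi)$ as $n\to\infty$. The proof, in Appendix B, uses a pointwise form of the Cauchy–Schwarz step in which $\pi/p_t$ enters only through a bounded function.

### 3.2 Policy improvement and policy imitation

Let $H(\pi)=\mathbb E[r(\sqrt{w_\pi}-1)^2]$. Let ${\rm IML}(\pi)=-\mathbb E\log w_\pi$ be the population imitation loss of [13].

**Corollary 2 (Improvement bounds).** *We have $H(\pi)\le\min\{2,{\rm IML}(\pi)\}$. With probability at least $1-\delta$, the bound of Theorem 1 and the following bounds hold together for all $\pi\in\Pi$:*

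$$
\begin{aligned}
&\text{(a)}&V(\hat\pi)-v&\ \ge\ \mathbb E\big[2r(\sqrt{w_\pi}-1)\big]-2\sqrt{H(\pi)\,\varepsilon}-\varepsilon,\\
&\text{(b)}&V(\hat\pi)&\ \ge\ V(\pi)-\big(\sqrt{{\rm IML}(\pi)}+\sqrt\varepsilon\big)^2,\\
&\text{(c)}&V(\hat\pi)-v&\ \ge\ \mathbb E[r\log w_\pi]-(2+\log n)\,\varepsilon-1/n .
\end{aligned}
$$

The surrogate in (a) is finite for deterministic policies. Near $w=1$ it falls short of $w-1$ by about $(w-1)^2/4$, which is half the shortfall of the logarithm.

Part (b) turns the imitation loss into a regret bound. If $\mu\in\Pi$, the learner loses at most $\varepsilon$ against $\mu$, even when $\mu$ is stochastic. Under confounding, the marginal policy $\mathbb E[\mu\mid x]$ has imitation loss equal to the mutual information $I(a;h\mid x)$ [13, Lemma 6]. If that policy is in $\Pi$, the limiting regret against it is at most $I(a;h\mid x)$.

Part (c) allows a direct comparison with (1). On the old benchmark, the remainder is $\tilde O(\log(N/\delta)/n)$ and contains no divergence term.

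### 3.3 Other properties

**Computation.** Each $W_t(\pi,\cdot)$ is a polynomial of degree at most $t$. Hence (3) takes $O(Nn^2)$ arithmetic operations, and it has no tuning parameter. To deploy $\hat\pi$, draw a member of $\Pi$ afresh for each decision.

**Missing support.** The proof bounds $\mathbb E[rw_{\hat\pi}]$ from below. If $\mu$ vanishes on some actions, this quantity is at most the true value of $\hat\pi$. All the bounds therefore remain valid, with the comparator's $V(\pi)$ read as $\mathbb E[rw_\pi]$.

## 4 Limits of learning without probabilities

Theorem 1 depends on a comparator only through $v$ and the reward-weighted law of its weights. We now prescribe these and show that no learner has a better guarantee.

**Theorem 3 (Matching lower bound).** *Fix $v\in(0,1)$ and a finitely supported law $Q$ on $[0,\infty)$ whose largest atom $w_{\max}>0$ satisfies*

$$
v\,\sqrt{w_{\max}}\;\mathbb E_Q\sqrt w<1.\tag{4}
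$$

*There are $\phi_0,C>0$, depending only on $(v,Q)$, with the following property. Let $n\ge C$, $\phi\in[0,\phi_0]$ and $L=-n\log(1-v\sin^2\phi)$. Then there are $\delta\in(0,1)$ and a class $\Pi$ of at most $N$ policies, with*

$$
\log(N/\delta)\le L+C(\sqrt L+\log n),\tag{5}
$$

*such that for every learner there are an environment and a policy $\pi\in\Pi$ for which:*

1. *there is no hidden variable, rewards are binary, and $V(\mu)=v$;*
2. *given $r=1$, the weight $w_\pi$ has law $Q$;*
3. *with probability greater than $\delta$,* $\ V(\hat\pi)\le V(\pi)\cos^2(\theta_\pi+\phi)+C/n$.

*The same holds with $\delta=1/2$ if (5) is replaced by $\log N\le(2+C\phi)L+C(\sqrt L+\log n)$.*

Theorem 1 attains the angle $\phi$ when $\log(N/\delta)=L-\log(n+1)$. This agrees with (5) to first order once $L\gg\log n$. In particular, neither angle in Theorem 1 can be multiplied by a constant below one. At constant confidence, $\phi$ is optimal within a factor that tends to $\sqrt2$ when $\log n\ll L\ll n$.

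Condition (4) holds whenever $v\,V(\pi)\,w_{\max}<1$. For click rates of $0.5\%$, it allows all weights below $40{,}000$.

We next ask which functions can replace the logarithm in (1). A *surrogate* is a nondecreasing function $g:[0,\infty)\to[-\infty,\infty)$ with $g(1)=0$ and $g(w)\le w-1$. Call $g$ *attainable* if for all $N$ and all $\delta,\gamma>0$ there is an $n$ with the following property. For every class of at most $N$ policies, some learner satisfies, in every environment,

$$
\Pr\Big\{V(\hat\pi)-v\ge\max_{\pi\in\Pi}\mathbb E[r\,g(w_\pi)]-\gamma\Big\}\ge1-\delta .
$$

**Theorem 4 (Attainable surrogates).** *Let $g$ be a surrogate.*

*(a) It is attainable if and only if $g(w)\le2(\sqrt w-1)$ for all $w$.*

*(b) It is attainable by selectors if and only if $g(w)\le\log w$ for all $w$.*

Theorems 3 and 4 are proved in Appendices C–E.

## 5 A three-action example

Take one context and three actions with rewards $(1,1,0)$. Let $\mu=(0.50,0.01,0.49)$, so that $v=0.51$. Let $\Pi$ consist of $\pi_1=(1,0,0)$ and $\pi_2=(0.01,0.01,0.98)$.

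Once the second action appears in the log, $\pi_1$ has infinite CE loss. CE then selects $\pi_2$, whose value is $0.02$. This is consistent with (1), whose benchmark is $\frac12\log0.02<-1$.

In contrast, $S(\pi_1)=0.5/0.51>0.98$. Theorem 1 therefore guarantees a value above $0.98$ for large $n$.

## 6 Discussion and conclusion

*What does it cost to discard the probabilities?* With unlimited data, the cost against $\pi$ is at most $V(\pi)-S(\pi)$. This is $v$ times the reward-weighted variance of $\sqrt{w_\pi}$. Under (4) it is exactly the worst-case cost, even without confounders.

*Can a better loss function fix CE?* Not if the loss is used to select one member of an arbitrary class. By Theorem 4(b), a larger surrogate requires an output outside the class.

*What remains open?* The lower bounds use large context and action sets, and better guarantees may be possible when these are small or when (4) fails. The exact constant in (5) is proved for one division of $\log(N/\delta)$ between $N$ and $\delta$. Our algorithm enumerates $\Pi$, and we have not evaluated it empirically.

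## A Related work

The logarithmic lower bound goes back to Dayan and Hinton [7] and also appears in [11, 12]. The closest result to ours is (1). We know of no earlier guarantee with a larger surrogate for an arbitrary class and an arbitrary unknown logging policy. Powers of the weights are used in [1], where they are computed from logged probabilities.

Russo [16] computes the exact improvement of the success-conditioned policy $\pi_+\propto\mu\bar r$, where $\bar r$ is the mean reward. He bounds the error of a fitted policy by its excess CE over $\pi_+$. With one context and no confounder, Cauchy–Schwarz shows that the maximum of $S$ over all policies is $\mathbb E[\bar r^2]/v=V(\pi_+)$. Our benchmark thus agrees with his in the unrestricted case, and it also applies to classes that contain nothing close to $\pi_+$.

Hellinger distances also govern behavior cloning [8], where rewards are unobserved and the comparator is the logging policy. Results on log-loss aggregation [14, 5] make a fast remainder as in Corollary 2(c) natural, but their benchmark is logarithmic.

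Several of our tools are borrowed. The update comes from Prod and its descendants [4, 14, 10], and the factor $n+1$ comes from universal portfolios [6]. The exponential Markov argument is standard in likelihood theory [20]. Hiding a random function in a large context set follows [15], and the combination of a list bound with a tilted measure follows [18]. We prove what we need from these sources below.

## B Proof of the learning bound

**Lemma 5 (Bounded weights).** *For every log, every $\pi\in\Pi$ and every $\eta\in(0,1)$, we have $W_n(\pi,\eta)\le(n+1)N$.*

*Proof.* By the definition of $p_t$, we have $\sum_\pi\int\eta W_{t-1}(\pi,\eta)(\pi/p_t-1)\,d\eta=0$ at every $(x,a)$. So $\sum_\pi\int W_t\,d\eta$ does not change with $t$, and $\int W_n(\pi,\eta)\,d\eta\le N$.

Each factor in (3) has the form $(1-\eta)+\eta z$ with $z\ge0$. Hence $W_n(\pi,\cdot)$ is a nonnegative combination of the functions $\eta^k(1-\eta)^{n-k}$. Each such function is at most $\binom nk^{-1}$, which is $n+1$ times its integral. ∎

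**Lemma 6 (Pointwise comparison).** *Let $r\in[0,1]$, $\eta\in(0,1)$, $c\ge0$, $y>0$ and $0\le\bar w\le w$. Put $F=1+\eta r(w/y-1)$. Then*

$$
r(\bar w-y)\le\frac{r(\sqrt{\bar w}-c)^2}{1-\eta}+\frac{c^2}{\eta}\Big(1-\frac1F\Big).
$$

*The inequality also holds when $y=w=0$ and $F=1$.*

*Proof.* The last case is immediate. Since $1-1/F$ is nondecreasing in $w$, we may assume $w=\bar w$. Let $s=(1-\eta r)y+\eta rw>0$. Then $1-1/F=\eta r(w-y)/s$ and $w-y=(w-s)/(1-\eta r)$. Therefore

$$
r(w-y)-\frac{c^2}\eta\Big(1-\frac1F\Big)=\frac{r(w-s)(1-c^2/s)}{1-\eta r}=\frac{r\,(w+c^2-s-c^2w/s)}{1-\eta r}.
$$

Now use $s+c^2w/s\ge2c\sqrt w$, and then $1-\eta r\ge1-\eta$. ∎

For $\pi\in\Pi$, $\tau\in(0,\infty]$, $c\ge0$ and $\eta\in(0,1)$, let $\bar w=\min\{w_\pi,\tau\}$ and define

$$
B(\pi,\tau,c,\eta)=\mathbb E[r\bar w]-\frac{\mathbb E[r(\sqrt{\bar w}-c)^2]}{1-\eta}-\frac{c^2\varepsilon}{\eta}.
$$

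**Lemma 7 (Concentration).** *With probability at least $1-\delta$, $V(\hat\pi)\ge\sup B$, where the supremum is over all four arguments.*

*Proof.* First fix the arguments. Let $F_t\ge1-\eta$ be the bracketed factor in (3). Let $\nu_t$ be the conditional mean of $1/F_t$ given the first $t-1$ rounds. The product $\prod_t(F_t\nu_t)^{-1}$ has mean one. By Markov's inequality and Lemma 5, with probability at least $1-\delta$,

$$
\prod_t\nu_t\ge\frac{\delta}{W_n(\pi,\eta)}\ge(1-\varepsilon)^n .
$$

On this event, the inequality of arithmetic and geometric means gives $\frac1n\sum_t(1-\nu_t)\le\varepsilon$.

Apply Lemma 6 to round $t$ with $y=w_{p_t}$ and $w=w_\pi$. The unknown $\mu$ cancels in $w/y$, so $F=F_t$. Since $p_t$ depends only on earlier rounds, taking conditional expectations gives

$$
\mathbb E[r\bar w]-V(p_t)\le\frac{\mathbb E[r(\sqrt{\bar w}-c)^2]}{1-\eta}+\frac{c^2}{\eta}(1-\nu_t).
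$$

Average over $t$ and use the linearity of $V$. This shows $\Pr\{V(\hat\pi)\ge B\}\ge1-\delta$.

The numbers $B$ are deterministic, and $\hat\pi$ does not depend on their arguments. Choose a sequence of arguments along which $B$ increases to its supremum. The corresponding events decrease, so their intersection has probability at least $1-\delta$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 7. Take $\tau=\infty$ and optimize over $\eta$. For all $\pi\in\Pi$ and $c\ge0$, we obtain

$$
V(\hat\pi)\ge V(\pi)-\big(\sqrt{H_c}+c\sqrt\varepsilon\big)^2,\qquad H_c=\mathbb E[r(\sqrt{w_\pi}-c)^2].\tag{6}
$$

Write $V=V(\pi)$ and $\theta=\theta_\pi$. There is nothing to prove unless $\theta+\phi<90^\circ$, and in that case $\varepsilon=v\sin^2\phi$. Choose

$$
c=\sqrt{V/v}\,(\cos\theta-\sin\theta\tan\phi)>0 .
$$

Then $H_c=V-2c\sqrt{Vv}\cos\theta+c^2v=V\sin^2\theta/\cos^2\phi$. Hence

$$
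\sqrt{H_c}+c\sqrt\varepsilon=\sqrt V\Big(\frac{\sin\theta}{\cos\phi}+\cos\theta\sin\phi-\frac{\sin\theta\sin^2\phi}{\cos\phi}\Big)=\sqrt V\sin(\theta+\phi).
$$

Substituting into (6) proves the theorem. ∎

**Proof of Corollary 2.** Since $\mathbb Ew_\pi=1$, we have $H(\pi)\le2-2\mathbb E\sqrt{w_\pi}$. This is at most $2$, and it is at most ${\rm IML}(\pi)$ because $\log w\le2(\sqrt w-1)$. Parts (a) and (b) now follow from (6) with $c=1$.

For (c), put $k=1+\log n$ and take $c=1$, $\eta=1/(k+1)$ and $\tau=k^2$. Then

$$
B=v+\mathbb E[r\,\psi(\sqrt{\bar w})]-(k+1)\varepsilon,\qquad\psi(s)=2(s-1)-(s-1)^2/k .
$$

The function $\psi(s)-2\log s$ vanishes at $1$ and has derivative $2(s-1)(1/s-1/k)$. It is therefore nonnegative on $(0,k]$. Also, for every $w$,

$$
\psi(k)=k-1/k\ge k-1\ge\log w-we^{-k}.
$$

So $\psi(\sqrt{\bar w})\ge\log w_\pi-w_\pi e^{-k}$, whether or not the weight is clipped. Finally, $e^{-k}\,\mathbb E[rw_\pi]\le1/n$. ∎

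## C Hiding the logging policy

The next lemma lets us specify the law of the log and the true mean rewards separately.

A *model* on finite sets $\mathcal X_0,\mathcal A_0$ is a pair $(P,f)$. Here $P$ is a strictly positive law of $(x,a,r)\in\mathcal X_0\times\mathcal A_0\times\{0,1\}$, and $f:\mathcal X_0\times\mathcal A_0\to(0,1)$ is arbitrary. The *model value* and *model weight* of a policy $p$ are

$$
U(p)=\sum_{x,a}P(x)\,p(a\mid x)f(x,a)\qquad\text{and}\qquad\frac{p(a\mid x)f(x,a)}{P(a,1\mid x)} .
$$

**Lemma 8 (Realizing models).** *Fix finitely many models $(P_j,f_j)$ on the same sets, a sample size $n$, and $\zeta>0$. There are larger finite context and action sets, a lifting $p\mapsto p^\uparrow$ of policies, and finite families $\mathcal E_j$ of environments with binary rewards and no hidden variable, such that the following hold.*

*(i) In every environment of $\mathcal E_j$, we have $V(\mu)=P_j(r=1)$. Given $r=1$, the weight of $p^\uparrow$ has the law of the model weight of $p$ under $P_j(\cdot\mid r=1)$.*

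*(ii) For every learner $\hat\pi$ there is a randomized rule $\hat p$, mapping $n$ triples $(x,a,r)$ to a policy on the original sets, such that for all $j$ and $s$,*

$$
\max_{\mathcal E_j}\Pr\{V(\hat\pi)\le s+\zeta\}\ \ge\ P_j^n\{U_j(\hat p)\le s\}-\zeta .
$$

*If $\hat\pi$ selects from the lift of a class, then $\hat p$ selects from that class.*

*Proof.* Use contexts $(x,z)\in\mathcal X_0\times[T]$ and actions $(a,b)\in\mathcal A_0\times\mathbb Z_M$. Let $p^\uparrow(a,b\mid x,z)=p(a\mid x)/M$. The environments of $\mathcal E_j$ are indexed by functions $\xi:[T]\to\mathbb Z_M$. In each of them, $x$ has its law under $P_j$, and $z$ is uniform and independent of $x$.

For given $(x,a)$, abbreviate $f=f_j(x,a)$, $P^r=P_j(a,r\mid x)$ and $m=\lceil Mf\rceil$. Call $(a,b)$ *live* if $b-\xi(z)\in\{0,\dots,m-1\}$.

- Each live action has logging probability $P^1/(Mf)$ and mean reward $Mf/m$.
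- The other $M-m$ actions $(a,b)$ have reward zero. They share equally the logging probability $P^0+P^1-mP^1/(Mf)$.

For large $M$ we have $m<M$, and the shared probability is positive. The triple $(x,a,r)$ then has law $P_j$. Rewarded actions are live, and on them the weight of $p^\uparrow$ is $pf/P^1$. This proves (i).

To define $\hat p$, append independent uniform pairs $(z_t,b_t)$ to the given triples, run the learner, and project its output:

$$
\hat p(a\mid x)=\frac1T\sum_{z,b}\hat\pi(a,b\mid x,z).
$$

The projection of $p^\uparrow$ is $p$, which gives the claim about selectors.

Compare this simulation with a real log from $\mathcal E_j$, where $\xi$ is drawn uniformly. The variables $(x_t,z_t,a_t,b_t-\xi(z_t),r_t)_{t\le n}$ are independent of $\xi$. So, given distinct $z_1,\dots,z_n$, the $b_t$ are i.i.d. uniform and independent of the triples. The two logs therefore differ by at most $n^2/T$ in total variation.

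In the real experiment, write $V(\hat\pi)=\frac1T\sum_zV_z$, where $V_z\in[0,1]$ is the value given $z$. Condition on the log and on the learner's randomness. At unseen $z$, the values $\xi(z)$ remain independent and uniform, so each action is live with probability $m/M$. The corresponding $V_z$ are thus independent, with means

$$
\sum_{x,a,b}P_j(x)\,\hat\pi(a,b\mid x,z)f_j(x,a).
$$

At most $n$ values of $z$ are seen. By Chebyshev's inequality, $V(\hat\pi)$ exceeds the model value of its projection by more than $n/T+\zeta/2$ with probability at most $1/(T\zeta^2)$. For large $T$, the inequality in (ii) thus holds on average over $\xi$, and hence for some $\xi$. ∎

## D Proof of the matching lower bound

Let $Q$ put mass $q_k>0$ on $\omega_k$, for $k=1,\dots,d$. By splitting an atom if necessary, assume $d\ge2$. For a positive probability vector $\lambda$ on $[d]$, define

$$
Z=\sum_k\sqrt{q_k\lambda_k\omega_k},\qquad u_k=\frac1Z\sqrt{\frac{q_k\omega_k}{\lambda_k}},\qquad s_\lambda=vZ^2 .
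$$

Then $\sum_k\lambda_ku_k=1$. Call $\lambda$ *admissible* if $s_\lambda u_k<1$ for all $k$. Condition (4) says exactly that $q$ is admissible.

**The models.** Let $\lambda$ be admissible, with entries that are multiples of $1/K$, and let $\gamma\in(0,1)$. Fix a labelling $\ell:\mathbb Z_K\to[d]$ that uses label $k$ exactly $K\lambda_k$ times. Take $\mathcal X_0=\mathbb Z_K^N$ and $\mathcal A_0=\mathbb Z_K$. For $j\in[N]$, put $k_j=\ell(a+x_j)$ and

$$
\pi_j(a\mid x)=\frac{u_{k_j}}K,\qquad f_j(x,a)=s_\lambda u_{k_j}+\gamma\,\mathbf 1\{u_{k_j}=0\},
$$

$$
P_j(x,a,1)=\frac{v}{K^{N+1}}\,\frac{q_{k_j}}{\lambda_{k_j}},\qquad P_j(x,a,0)=\frac{1-v}{K^{N+1}} .
$$

Under $P_j$, the context is uniform and the reward rate is $v$. Given $r=1$, the label $k_j$ has law $q$. The model weight of $\pi_j$ at label $k$ is $s_\lambda u_k^2\lambda_k/(vq_k)=\omega_k$. So the environments of Lemma 8 satisfy items 1 and 2 of Theorem 3, with $\Pi=\{\pi_j^\uparrow\}$.

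**Lemma 9 (List bound).** *For every rule $\hat p$ and every law $P_0$ of $(x,a,r)$, there is a $j$ for which the event $A_j=\{U_j(\hat p)>s_\lambda+2\gamma\}$ has $P_0^n(A_j)\le K/(\gamma^2N)$.*

*Proof.* Work in $L^2$ of the uniform law on $(x,a)$. The functions $f_j$ are independent. They have a common mean $\bar f\le s_\lambda+\gamma$ and variance at most one.

For any policy $p$, the function $Kp$ has mean one and squared norm at most $K$. Moreover $U_j(p)-\bar f=\langle Kp,f_j-\bar f\rangle$. Bessel's inequality gives $\sum_j(U_j(p)-\bar f)^2\le K$. Hence at most $K/\gamma^2$ of the events $A_j$ occur at once. Take expectations and average over $j$. ∎

**Proof of Theorem 3.** All implicit constants depend only on $(v,Q)$. Let $V=v\,\mathbb E_Qw$ and $\cos\theta=\mathbb E_Q\sqrt w/\sqrt{\mathbb E_Qw}$. These are the value and the angle of any policy as in item 2.

*Step 1: choice of $\lambda$.* There is a unit vector $e$, orthogonal to $\sqrt q$, such that coordinatewise

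$$
\sqrt{q\omega/\mathbb E_Qw}=\cos\theta\,\sqrt q+\sin\theta\;e .
$$

For small $\phi$, define a probability vector $\lambda^\phi$ by $\sqrt{\lambda^\phi}=\cos\phi\,\sqrt q-\sin\phi\;e$. Then

$$
s_{\lambda^\phi}=V\cos^2(\theta+\phi),\qquad\sum_k\sqrt{q_k\lambda^\phi_k}=\cos\phi .
$$

Fix a compact convex neighborhood of $q$ in the simplex that consists of admissible vectors. Choose $\phi_0$ so that $\lambda^\phi$ stays in its interior for $\phi\le\phi_0$.

Take $K=n$ and $\gamma=1/n$. Round $\lambda^\phi$ to a probability vector $\lambda$ whose entries are multiples of $1/n$, changing each entry by at most $1/n$. For large $n$, $\lambda$ lies in the neighborhood. Put $\beta=\sum_k\sqrt{q_k\lambda_k}$ and $\rho=\sqrt{1-v+v\beta^2}$. These quantities and $s_\lambda$ are smooth in $\lambda$ on the neighborhood, so

$$
s_\lambda=V\cos^2(\theta+\phi)+O(1/n),\qquad-2n\log\rho=L+O(1).\tag{7}
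$$

*Step 2: a reference law.* Under $P_0$, let $(x,a)$ be uniform, and let $r$ be an independent Bernoulli variable with mean $v\beta^2/\rho^2$. Then

$$
\sum\sqrt{P_jP_0}=\frac{1-v}\rho+\frac{v\beta^2}\rho=\rho ,
$$

so $R_j=\sqrt{P_jP_0}/\rho$ is a probability law. With $\Lambda=\frac12\log(dP_j^n/dP_0^n)$, we have

$$
dP_j^n=\rho^ne^{\Lambda}\,dR_j^n,\qquad dP_0^n=\rho^ne^{-\Lambda}\,dR_j^n.\tag{8}
$$

The ratio $P_j/P_0$ equals $\rho^2$ when $r=0$, and $\rho^2q_{k_j}/(\beta^2\lambda_{k_j})$ when $r=1$. Both expressions equal one at $\lambda=q$, so their logarithms are $O(\phi+1/n)$.

Let $\bar\Lambda$ and $\sigma$ be the mean and standard deviation of $\Lambda$ under $R_j^n$. They depend on neither $j$ nor $N$. Since $L\ge nv\sin^2\phi$, we have $\sigma=O(\sqrt L+1)$. Jensen's inequality in (8) gives $\rho^ne^{\pm\bar\Lambda}\le1$.

*Step 3: change of measure.* Choose

$$
N=\big\lceil4n^3\rho^{-n}e^{\bar\Lambda+2\sigma}\big\rceil,\qquad\delta=\tfrac14\rho^ne^{\bar\Lambda-2\sigma}.
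$$

Then $N/\delta\le32n^3\rho^{-2n}e^{4\sigma}$, which with (7) gives (5).

Apply Lemma 8 with $\zeta=\delta/n$. Given a learner, take its rule $\hat p$ and the index $j$ from Lemma 9, so that $P_0^n(A_j)\le n^3/N$. By Chebyshev's inequality, the event $D=\{|\Lambda-\bar\Lambda|\le2\sigma\}$ has $R_j^n(D)\ge3/4$. By (8),

$$
R_j^n(A_j\cap D)\le\rho^{-n}e^{\bar\Lambda+2\sigma}\,n^3/N\le\tfrac14 .
$$

Consequently,

$$
P_j^n(A_j^c)\ge\rho^ne^{\bar\Lambda-2\sigma}\,R_j^n(A_j^c\cap D)\ge2\delta .
$$

By Lemma 8, in some environment of $\mathcal E_j$ we have $V(\hat\pi)\le s_\lambda+3/n$ with probability greater than $\delta$. With (7), this proves item 3.

*Step 4: constant confidence.* Now let $r$ have mean $v$ under $P_0$. Under $P_j^n$, the log-likelihood ratio $\log(dP_j^n/dP_0^n)$ has mean $J=nv\,{\rm KL}(q\|\lambda)$ and standard deviation $\sigma'=O(\sqrt L+1)$. Taylor expansion gives

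$$
{\rm KL}(q\|\lambda^\phi)=-2\sum_kq_k\log\big(\cos\phi-\sin\phi\;e_k/\sqrt{q_k}\big)=2\phi^2+O(\phi^3).
$$

Hence $J\le(2+O(\phi))L+O(1)$. Take $N=\lceil8n^3e^{J+2\sigma'}\rceil$, which satisfies the stated bound.

Let $j$ be given by Lemma 9. Split $A_j$ according to whether the log-likelihood ratio exceeds $J+2\sigma'$. This gives

$$
P_j^n(A_j)\le\tfrac14+e^{J+2\sigma'}n^3/N\le\tfrac38 .
$$

Lemma 8 with $\zeta=1/n<1/8$ completes the proof. ∎

## E Proof of the characterization of surrogates

**Proof of Theorem 4(a).** Sufficiency follows from Corollary 2(a) and $H\le2$.

For necessity, fix $w_0\ge0$ and an integer $K\ge2$. Take $q=(1-1/K,1/K)$ and $\omega=(1,w_0)$, and choose $v$ small enough for (4). Use the models of Appendix D with $\lambda=q$, $\gamma<1/6$ and $N=\lceil2K/\gamma^2\rceil$. All the laws $P_j$ now coincide.

Apply Lemma 9 with $P_0$ equal to this common law, and Lemma 8 with $\zeta=\gamma$. For every $n$, we obtain a class of at most $N$ policies on which every learner has, in some environment and with probability at least $1/3$,

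$$
V(\hat\pi)\le s_q+3\gamma,\qquad s_q=v\Big(1+\frac{\sqrt{w_0}-1}K\Big)^2 .
$$

In that environment, some $\pi$ in the class has $\mathbb E[rg(w_\pi)]=v\,g(w_0)/K$. Attainability with $\delta=1/4$ therefore forces $v(1+g(w_0)/K)\le s_q+4\gamma$. Letting $\gamma\to0$ gives

$$
g(w_0)\le2(\sqrt{w_0}-1)+(\sqrt{w_0}-1)^2/K .
$$

Now let $K\to\infty$. ∎

**Proof of Theorem 4(b).** For sufficiency we smooth CE, so that the sample size does not depend on the divergence in (1). Let $\bar\pi$ be the average of the policies in $\Pi$. For $\gamma\in(0,1)$, put $\tilde\pi=\pi+\gamma\bar\pi$. Select the $\hat\pi\in\Pi$ that maximizes the sample mean of $r\log(\tilde\pi/\bar\pi)$, with $0/0=1$.

These variables lie in $[\log\gamma,\log(N+1)]$. By Hoeffding's inequality, for some $n$ depending only on $(N,\delta,\gamma)$, all $N$ sample means are within $\gamma$ of their expectations with probability at least $1-\delta$.

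If $\mathbb E[r\log w_{\bar\pi}]=-\infty$, there is nothing to prove, since $w_\pi\le Nw_{\bar\pi}$. Otherwise, add this finite number to each expectation. For all $\pi\in\Pi$, we obtain

$$
V(\hat\pi)+\gamma-v\ \ge\ \mathbb E[r\log(w_{\hat\pi}+\gamma w_{\bar\pi})]\ \ge\ \mathbb E[r\log w_\pi]-2\gamma .
$$

For necessity, fix $w_0>0$ and $K\ge2$. On $\mathbb Z_K$, let $\omega_0=w_0$ and $\omega_k=1$ for $k\ne0$. Put $\Gamma=w_0^{1/K}$. The numbers $\omega_k/\Gamma$ have product one, so there is a positive probability vector $\kappa$ with $\kappa(k+1)/\kappa(k)=\omega_k/\Gamma$ for all $k\in\mathbb Z_K$.

Take one context, actions in $\mathbb Z_K$, and policies $\pi_j(a)=\kappa(a+j)$. In every model, let $a$ be uniform and let $r$ be an independent Bernoulli variable with mean $v$. In model $j$, set

$$
f_j(a)=\frac{v\Gamma}{K\pi_j(a)},
$$

which is below one for small $v$. Then $U_j(\pi_j)=v\Gamma$, and $\pi_{j+1}$ has model weight $\omega_{a+j}$.

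A selection rule has the same law in all $K$ models, so it returns some $\pi_j$ with probability at least $1/K$. Apply Lemma 8 with $\zeta=\gamma<1/(2K)$. For every $n$ and every selector, some environment has $V(\hat\pi)\le v\Gamma+\gamma$ with probability greater than $1/(2K)$. In that environment, the lift of $\pi_{j+1}$ has $\mathbb E[rg(w)]=v\,g(w_0)/K$.

Attainability with $\delta=1/(2K)$ gives $v(1+g(w_0)/K)\le v\Gamma+2\gamma$. Letting $\gamma\to0$ yields $g(w_0)\le K(w_0^{1/K}-1)$, and the right side tends to $\log w_0$ as $K\to\infty$. Finally, monotonicity gives $g(0)=-\infty$. ∎
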